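# Non-Stationary Lipschitz Bandits in Polylogarithmic Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A significant shift occurs once every arm of a bandit problem has incurred large regret on some interval. The optimal algorithm for non-stationary Lipschitz bandits finds these shifts by recording which parts of the arm space have failed. We ask how much of this record is needed. To *detect* shifts it cannot be avoided: even with noiseless full information, telling no shift from $L$ shifts in $T$ rounds takes $\widetilde\Theta(1+T^{1/3}L^{-4/3})$ bits. To *track* them it is unnecessary. We give an algorithm that stores $\mathrm{polylog}(T)$ bits, spends $\mathrm{polylog}(T)$ time per round, and has dynamic regret $\widetilde O(\tilde L^{1/3}T^{2/3})$ with high probability, where $\tilde L$ is the unknown number of significant phases. It therefore adapts optimally to $\tilde L$, although no algorithm with its memory can tell $\tilde L=1$ from $\tilde L\ge T^{0.24}$.

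## 1 Introduction

A learner who tunes a price or a control parameter over a long horizon faces a continuum of actions whose rewards keep changing. Most changes are harmless, because some action stays good through them. Suk and Kpotufe (2022) isolated the changes that matter: a *significant shift* occurs when no such action is left.

Nguyen, Gaucher and Vernade (2025) carried this notion to Lipschitz bandits on $[0,1]$. Their algorithm MDBE has expected dynamic regret $\widetilde O(\sum_i|P_i|^{2/3})$, where the $P_i$ are the phases between significant shifts. They show that the resulting rate $\tilde L^{1/3}T^{2/3}$ is optimal.

The definition of a shift is a covering condition. Different arms may fail at very different times, and the shift happens when the failures cover the arm space. MDBE follows this definition closely, keeping up to order $T^{1/3}$ bins and restarting when all have been evicted. Its authors bound its time by $O(T^6)$ and its memory by $O(T^4)$, and ask for efficient algorithms. In a stationary environment, by contrast, $O(\log T)$ bits suffice (Zhu and Huang, 2025).

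### 1.1 Outline and contributions

Our question is: *must a learner remember which arms have failed?* The answer depends on its goal.

**Detection needs polynomial memory.** Theorem 1 determines, up to logarithms, the memory needed to distinguish an environment with an always-optimal arm from one with at least $L$ significant shifts. Polylogarithmic memory becomes sufficient only when $L$ is about $T^{1/4}$.

**Tracking does not.** Theorem 2 gives the phase-by-phase guarantee of MDBE, up to logarithmic factors, with polylogarithmic memory and time per round. It holds with high probability. The same result holds for $K$ arms and in higher dimension.

Section 2 defines the problem and Section 3 the algorithm. Section 4 states the results and Section 5 explains the upper bound. Complete proofs are in the appendices.

### 1.2 Related work

**Tracking significant shifts.** Randomly scheduled replays go back to Auer et al. (2019) and Chen et al. (2019). Suk and Kpotufe (2022) and Nguyen et al. (2025) combine them with elimination, which needs a record for each arm or bin. We keep the block lengths and grids of the latter paper. The reduction of Wei and Luo (2021) handles the number of changes and the total variation, but not significant shifts.

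Zhang (2026) obtains near-optimal switching regret for an unknown number of switches, storing weights for all arms. From that work we take the idea of interval subroutines that may follow a main learner and are scored against it on separate rounds. We reweight these scores to estimate dynamic regret, and use the estimate to restart.

**Learning with little memory.** Small-memory algorithms for stationary bandits are given by Liau et al. (2018), Zhu and Huang (2025), and Lyu and Huang (2026). They do not apply inside a significant phase, where the means can change at every round.

For adversarial experts with full information, Peng and Zhang (2023) introduced randomly refreshed pools and a recursive improvement of accuracy. Peng and Rubinstein (2023) then obtained the near-optimal memory–regret trade-off. With bandit feedback, Xu and Zhao (2021) use memory polynomial in the number of arms. Braverman et al. (2026) use polylogarithmic memory and obtain near-optimal interval regret with two queries per round. With one query, their static regret grows as $T^{2/3}$ already for a fixed number of arms. This is too large for our purpose, so we prove the base guarantee we need (Proposition 1).

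**Tools.** Our base learner builds on the pools and recursion of Peng and Zhang, with a different eviction rule, close to that of smooth histograms (Braverman and Ostrovsky, 2007). It also uses fixed share (Herbster and Warmuth, 1998) and implicit exploration (Neu, 2015). Our lower bound adapts the planted-expert argument of Srinivas et al. (2022).

### 1.3 Notations

We write $[n]=\{1,\dots,n\}$. An interval $I$ is a set of consecutive rounds, and $|I|$ is its cardinality. The symbols $c,C$ denote positive numerical constants that may change from line to line. We assume $T\ge3$.

## 2 Problem setting

An oblivious adversary fixes $1$-Lipschitz functions $\mu_1,\dots,\mu_T:[0,1]\to[0,1]$. At round $t$ the learner plays $x_t$ and observes a reward $Y_t\in[0,1]$ with conditional mean $\mu_t(x_t)$. The learner can replace $Y_t$ by a coin of bias $Y_t$, so we take rewards to be binary. The gap and the dynamic regret are
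$$\delta_t(x)=\max_{x'}\mu_t(x')-\mu_t(x),\qquad R_T=\sum_{t=1}^T\delta_t(x_t).$$

### 2.1 Significant regret and significant shifts

**Definition 1 (Significant shifts; Nguyen et al., 2025).** An arm $x$ has *significant regret* on $I$ if $\sum_{t\in I}\delta_t(x)\ge\log(T)|I|^{2/3}$. Let $\tau_0=1$. The shift $\tau_i$ is the first round $t>\tau_{i-1}$ such that every arm has significant regret on some subinterval of $[\tau_{i-1},t]$. The shifts cut $[T]$ into *phases* $P_i=[\tau_{i-1},\tau_i)$ for $i\in[\tilde L]$, where $\tau_{\tilde L}=T+1$.

We measure an interval by its number of rounds, so that the threshold is positive on single rounds. Each phase has a *safe arm*, one with significant regret on none of its subintervals. We fix one per phase and write $x_t^\sharp$ for the safe arm of the phase containing $t$.

### 2.2 Memory and detection

An algorithm *uses $S$ bits* if its whole state between rounds fits in $S$ bits. It may draw fresh randomness, but random bits that it keeps count towards $S$.

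**Definition 2 ($L$-detector).** An $L$-detector sees the entire function $\mu_t$ at round $t$, knows $t$, and has unlimited computing power. After round $T$ it must answer, with probability at least $2/3$:

- "no shift", if some arm is optimal at every round;
- "shift", if there are at least $L$ significant shifts.

It has no regret requirement.

## 3 Algorithm ABP: Audited Boosted Pools

ABP runs a base learner that competes with fixed arms, and uses other copies of that learner to decide when to restart.

### 3.1 The base learner

$\mathrm{Base}(K,n)$ plays $n$ rounds with $K$ actions and rewards $g_t(v)\in\{0,1\}$. It takes an integer $\lambda\ge2\log_2(2n)$. Let $w$ be the smallest element of $\{1,2,4,\dots\}$ with $w\ge130\lambda^2\sqrt{n/K}$.

**Layers.** For each $\gamma\in\{1,\frac12,\frac14,\dots\}$ with $\gamma n\ge\lambda Kw$, in decreasing order, we stack $16\lambda^2$ layers with parameter $\gamma$. At each round a layer receives an action $y_t$ from below and passes an action $y_t^+$ upwards. The bottom layer receives action 1. Within a layer, the *advantage* of $v$ on $I$ is
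$$a(v,I)=\sum_{t\in I}\big(g_t(v)-g_t(y_t)\big).$$

**Pools and eviction.** A layer has one pool for each power of two $\ell\in[w,w/\gamma]$. This pool cuts time into consecutive *periods* of length $\ell$ and does the following in each.

1. A uniformly random action joins as a new member with score 0. Members are ranked $1,2,\dots$ **starting from the youngest**.
2. Every member is tested during the period, and gains one point if it passes.
3. Members are then examined from youngest to oldest. A member is evicted if its score is at most twice that of the last younger member kept (taken as 0 if there is none).

The surviving scores more than double with each rank, so a pool never has more than $\lambda$ members.

**Sampling scheme.** Once all layers have computed their outputs at round $t$, an independent *label* selects the action to play. Each layer owns the following labels, for each of its pools $\ell$ and each $r\in[\lambda]$.

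| Label | Probability | Action played |
|---|---|---|
| $(\ell,r,+)$ | $\pi_\ell=70\lambda\ell/w^2$ | the member of rank $r$, or $y_t$ if there is none or its test was aborted |
| $(\ell,r,-)$ | $\pi_\ell$ | $y_t$ |
| mix | $q=240\lambda^3/(\gamma w)$ | $y_t^+$ |

The labels of one layer have total probability at most $520\lambda^3/(\gamma w)$. The sum over all layers is at most $16640\lambda^4n/(Kw^2)\le1$. The remaining probability goes to a label that plays the output of the top layer, or action 1 if there are no layers.

**Tests.** The member of rank $r$ holds an estimate $\hat a$, reset to 0 at the start of each period. A reward observed under $(\ell,r,+)$ is divided by $\pi_\ell$ and added to $\hat a$. A reward observed under $(\ell,r,-)$ is divided by $\pi_\ell$ and subtracted. The test is *aborted* for the rest of the period once $\hat a<-2\lambda w$. The member *passes* if the period is completed without an abort and with $\hat a\ge3w/4$.

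**Mixer.** The layer has $Q\le\lambda^2$ experts. Expert $(\ell,r)$ proposes the member of rank $r$ in pool $\ell$, or $y_t$ if there is none. One more expert always proposes $y_t$. Write $y_t(e)$ for the proposal of expert $e$.

The layer keeps integer weights, with $\omega_1(e)=1$. It draws $e_t\sim p_t\propto\omega_t$ and outputs $y_t^+=y_t(e_t)$. With $\eta=\gamma/(10\lambda^2)$, it sets
$$F_t=\mathbf 1\{\text{the label is this layer's mix}\}\big(1-g_t(y_t^+)\big),\qquad \hat F_t(e)=\frac{F_t\mathbf 1\{e_t=e\}}{p_t(e)+\eta},$$
$$\phi_t(e)=\eta\big(F_t-\hat F_t(e)-q\gamma\big),\qquad \omega_{t+1}(e)=\min\Big\{4^\lambda,\ 1+\big\lfloor\omega_t(e)\big(1+\phi_t(e)+\phi_t(e)^2\big)\big\rfloor\Big\}.$$

**Proposition 1 (Static regret in small memory).** Fix any reward table $g$. With probability at least $1-(\lambda n)^Ce^{-\lambda}$, the actions $A_t$ played by $\mathrm{Base}(K,n)$ satisfy
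$$\max_{s\le n}\ \max_{u\in[K]}\ \sum_{t\le s}\big(g_t(u)-g_t(A_t)\big)\le C\lambda^6\sqrt{Kn}.$$

### 3.2 Episodes, blocks and replays

Given $\zeta\in(0,1)$, let $\lambda=\lceil c_0\log(T/\zeta)\rceil$ and $H=c_1\lambda^7$, where $c_0,c_1$ are large enough integer constants. Let $\mathcal G_d$ be the set of midpoints of the $2^d$ equal bins of $[0,1]$.

**Episodes and blocks.** An episode consists of blocks $m=0,1,2,\dots$, where block $m$ lasts $8^m$ rounds unless interrupted. For each $d\in\{0,\dots,m\}$, the block is cut into *windows of depth $d$*, of length $8^d$. Throughout the block, a fresh *main learner* $\mathrm{Base}(2^m,8^m)$ runs on $\mathcal G_m$. We denote its proposal by $z_t$.

**Replays.** Each window $J$ of depth $d$ launches a replay independently with probability $2^{d-m}$. The replay is a fresh $\mathrm{Base}(2^d+1,8^d)$ whose actions are the points of $\mathcal G_d$ and the action "follow $z_t$". We denote its proposed arm by $z_t^J$.

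**Sharing the rounds.** Let $M=m+2$. After all proposals are made, ABP draws $\sigma_t$ uniformly from $\{\star,0,\dots,m\}$. If $\sigma_t=d$ and a replay of depth $d$ is running, its proposal is played. Otherwise $z_t$ is played. The main learner is fed $Y_t\mathbf 1\{\sigma_t=\star\}$, and a replay of depth $d$ is fed $Y_t\mathbf 1\{\sigma_t=d\}$.

**Restart criterion.** A completed replay *wins* if
$$\hat G_J=M\sum_{t\in J}Y_t\big(\mathbf 1\{\sigma_t=d\}-\mathbf 1\{\sigma_t=\star\}\big)\ge2H4^d .$$
Each win adds $2^{m+d}$ to a counter $\hat W$, which is 0 at the start of the block. The episode ends as soon as $\hat W>5\lambda4^m$.

## 4 Main results

We begin with the memory needed to notice shifts.

**Theorem 1 (Memory needed for detection).** For $1\le L\le T$, the least number of bits $S^*$ used by an $L$-detector satisfies
$$\frac{c\,T^{1/3}}{L^{4/3}\log^{7/3}T}-1\ \le\ S^*\ \le\ C\Big(\frac{T^{1/3}}{L^{4/3}}+\log T\Big).$$

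For $L=1$, the bin-by-bin record kept by MDBE is thus necessary for detection, up to logarithms. Low regret does not require it.

**Theorem 2 (Tracking in polylogarithmic memory).** ABP uses $O(\log^7(T/\zeta))$ bits. It performs $O(\log^6(T/\zeta))$ operations per round, on integers of $O(\log(T/\zeta))$ bits. In every environment, with probability at least $1-\zeta$,
$$R_T\le C\log^8(T/\zeta)\sum_{i=1}^{\tilde L}|P_i|^{2/3}\le C\log^8(T/\zeta)\,\tilde L^{1/3}T^{2/3}.$$

Taking $\zeta=1/T$ gives the same rate in expectation. By Theorem 1 of Nguyen et al. (2025), the worst-case expected regret with $\tilde L$ phases is $\Omega(\tilde L^{1/3}T^{2/3})$, even with unlimited memory.

**Remark 1 (Other arm spaces).** With the threshold of Definition 1 adjusted to the stationary rate, the same proof gives regret $\widetilde O(\sum_i\sqrt{K|P_i|})$ for $K$ arms and $\widetilde O(\sum_i|P_i|^{(p+1)/(p+2)})$ on $[0,1]^p$. Memory and time per round remain polylogarithmic. See Appendix E.

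**Corollary 1 (Total variation).** Let $V_T=\sum_{t<T}\|\mu_{t+1}-\mu_t\|_\infty$. With probability at least $1-\zeta$,
$$R_T\le C\log^8(T/\zeta)\big(T^{2/3}+V_T^{1/4}T^{3/4}\big).$$

## 5 Proof intuition of Theorem 2

### 5.1 Forgetting a good arm

The best action is usually absent from a pool, and may be evicted after it joins. We therefore ask what would have happened had it joined at a given period. If it would have been evicted, a younger member earned at least half its score. Younger members are unaffected by older ones, so that member earns the same score in the real run. If it would never have been evicted, the pool has a $1/K$ chance of acquiring it for good. About $\lambda K$ such chances are enough.

### 5.2 Recovering the whole advantage

This argument lets one layer recover a fraction $1/(8\lambda^2)$ of the regret of its input. Stacking layers reduces the regret geometrically. The lower layers are poor policies, but they only need coarse comparisons. Each is played with probability inversely proportional to its regret bound, so the cost of every layer has the same upper bound.

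### 5.3 Restarting without detecting

A winning replay certifies dynamic regret of the main learner, and $\hat W$ estimates the total amount that could be certified. Inside one phase this total is small, so ABP does not restart. Conversely, while $\hat W$ is small, the main learner is close to the safe arm of every phase it crosses. A shift that the main learner follows unaided may never be noticed. This is why the two theorems are compatible.

## 6 Conclusion

Significant shifts determine the regret rate, but a learner can attain that rate without being able to count them. We have not optimized the logarithms: the regret has a factor $\log^8T$ where MDBE has $\log^2T$, and our constants are too large for practical use. The proof also relies on an oblivious adversary. We do not know whether $O(\log T)$ bits suffice, as they do in the stationary case.

## A Proof of Proposition 1

It suffices to treat $s=n$. For smaller $s$, set the table to zero after round $s$, which leaves the run up to $s$ unchanged, and take a union bound. Fix an action $u$ with the largest total reward.

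If $K>n$ the claim is trivial. Otherwise $w\le260\lambda^2\sqrt{n/K}$. If there are no layers, then $n<\lambda Kw\le260\lambda^3\sqrt{Kn}$ and we are done. So assume there are layers. There are at most $16\lambda^3$ of them. Since $w/\gamma\le n$, each has at most $\lambda/2$ pools.

In this appendix, "w.h.p." means with failure probability at most $(\lambda n)^Ce^{-\lambda}$. Sections A.1–A.4 concern one fixed layer. Its input $(y_t)$ depends only on the table, the labels, and the randomness of lower layers.

### A.1 Accuracy of the tests

For a pool $\ell$, a rank $r$, an action $v$ and a prefix $I$ of a period, define
$$\hat a_r(v,I)=\frac1{\pi_\ell}\sum_{t\in I}\Big(\mathbf 1\{\text{label}_t=(\ell,r,+)\}\,g_t(v)-\mathbf 1\{\text{label}_t=(\ell,r,-)\}\,g_t(y_t)\Big).$$
This is the estimate that $v$ would hold at rank $r$, up to its abort. Call a complete period $B$ *good* if $a(u,B)\ge w$ and $a(u,I)\ge-\lambda w$ for all its prefixes $I$.

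**Lemma 1 (Tests).** W.h.p., $|\hat a_r(v,I)-a(v,I)|\le w/4$ for all $\ell,r,v,I$. On this event:

1. a member that passes has advantage at least $w/2$ on the period;
2. a member's advantage up to its abort, or up to the end of the period if there is no abort, is at least $-3\lambda w$;
3. in a good period, $u$ would pass at every rank.

*Proof.* The label is drawn after $y_t$, so $\hat a_r-a$ is a martingale. Its increments are bounded by $2/\pi_\ell$ and its predictable variance by $2\ell/\pi_\ell$. Since $w\le\ell$, Freedman's inequality (1975) bounds the probability of a deviation above $w/4$ by
$$2\exp\Big(-\frac{w^2/16}{4\ell/\pi_\ell+w/(3\pi_\ell)}\Big)\le2e^{-\lambda}.$$
A union bound gives the first claim. Items 1 and 3 follow from the two thresholds of the test. For item 2, the estimate one round before the last is at least $-2\lambda w$. The final advantage is therefore at least $-2\lambda w-w/4-1\ge-3\lambda w$. ∎

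### A.2 Properties of the eviction scheme

**Lemma 2 (Pools).** Fix a pool. Let $G$ be its set of good periods and $N$ the number of periods in which some member passes. W.h.p., $N\ge(|G|-\lambda K)/2$.

*Proof.* Condition on all labels and on the randomness of lower layers, and assume the event of Lemma 1, which they determine. This fixes $G$ and the outcome of every possible test, as a function of period, rank and action. The actions $v_1,v_2,\dots$ joining the pool remain independent and uniform.

A member's rank and eviction are determined by its own score and by the younger members. By backward induction on $s$, the entire life of the member joining at period $s$ is a function of $v_s,v_{s+1},\dots$ only.

Define the *ghost at $s$* as the member that would join at $s$ if $v_s$ were $u$. Call $s\in G$ *permanent* if this ghost is never evicted. Whether $s$ is permanent depends only on $(v_{s'})_{s'>s}$.

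Reveal the draws in reverse order. At each permanent period, $v_s=u$ with conditional probability $1/K$. Hence, except with probability $n(1-1/K)^{\lambda K}\le ne^{-\lambda}$, every $\lambda K$ consecutive permanent periods include one with $v_s=u$. Let $s^*$ be the earliest permanent period with $v_{s^*}=u$, or $\infty$ if there is none. Then fewer than $\lambda K$ permanent periods precede $s^*$.

Now scan $G$ from left to right, treating the current period $s$ as follows.

- If $s<s^*$ is permanent, skip it.
- If $s<s^*$ is not permanent, its ghost is evicted at the end of some period $e$. Its score is then at least $|G\cap[s,e]|\ge1$, so some younger member has at least half that score. This member has the same life in the real run, and all these points were earned in $(s,e]$. Resume the scan after $e$.
- If $s\ge s^*$, stop. The real member that joined at $s^*$ passes in all remaining periods of $G$.

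These steps concern disjoint sets of periods, and fewer than $\lambda K$ periods are skipped. ∎

### A.3 The mixer

**Lemma 3 (Mixer).** W.h.p., for all experts $e$ and intervals $I$,
$$\sum_{t\in I}\big(g_t(y_t(e))-g_t(y_t^+)\big)\le2\gamma|I|+w/8.$$

*Proof.* Let $f_t(e)=1-g_t(y_t(e))$. Let $\mathbb E_t$ condition on the past and on $y_t$. We have
$$\mathbb E_t\sum_ep_t(e)\big(F_t-\hat F_t(e)\big)=\mathbb E_t\frac{\eta F_t}{p_t(e_t)+\eta}\le q\eta Q,$$
$$\mathbb E_t\sum_ep_t(e)\phi_t(e)^2\le3\eta^2(q+qQ+q^2\gamma^2)\le9\eta^2qQ.$$
Thus $\mathbb E_t\sum_ep_t(e)(\phi_t(e)+\phi_t(e)^2)\le\eta q(10\eta Q-\gamma)\le0$, and so $\mathbb E\sum_e\omega_t(e)\le Qt$. By Markov's inequality, w.h.p. all weights stay below $e^\lambda$, and the cap $4^\lambda$ is never reached.

For $x\le1$ we have $1+x+x^2\ge\exp(x)$, so on this event $\omega_{t+1}(e)\ge\omega_t(e)\exp(\phi_t(e))$. Weights are at least 1, which gives
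$$\eta\sum_{t\in I}\big(F_t-\hat F_t(e)-q\gamma\big)\le\lambda.\tag{1}$$

The inequality $\eta/(p+\eta)\le\log(1+\eta/p)$ gives $\mathbb E_t\exp(\eta\hat F_t(e))\le1+\eta qf_t(e)$. Also, $qf_t(e_t)-F_t$ is centred with variance at most $q$, so
$$\mathbb E_t\exp\big(\eta(qf_t(e_t)-F_t)\big)\le1+\eta^2q\le\exp(\eta q\gamma).$$
Apply Markov's inequality to the two resulting supermartingales. W.h.p., for all $e$ and $I$,
$$\eta\sum_{t\in I}\big(\hat F_t(e)-qf_t(e)\big)\le\lambda,\qquad\eta\sum_{t\in I}\big(qf_t(e_t)-F_t-q\gamma\big)\le\lambda.\tag{2}$$
Add (1) and (2), divide by $\eta q$, and use $3\lambda/(\eta q)=w/8$. ∎

### A.4 Progress of one layer

Let $\mathcal R=\sum_t(g_t(u)-g_t(y_t))$ and $\mathcal R^+=\sum_t(g_t(u)-g_t(y_t^+))$.

**Lemma 4 (Contraction).** On the events of Lemmas 1–3,
$$\mathcal R^+\le\Big(1-\frac1{8\lambda^2}\Big)\mathcal R+3\gamma n.$$

*Proof.* The path $t\mapsto a(u,[t])$ goes from 0 to $\mathcal R$ with steps in $\{-1,0,1\}$. For each integer $1\le j\le\mathcal R/(\lambda w)$, take its first visit to $j\lambda w$ and its last earlier visit to $(j-1)\lambda w$. Between these visits it stays between the two levels. The corresponding intervals of rounds are disjoint.

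Each such interval is a disjoint union of at most $\lambda$ dyadic intervals. One of them has advantage at least $w$, and therefore length at least $w$. All its prefixes have advantage at least $-\lambda w$. At most $\gamma n/w$ of the selected dyadic intervals are longer than $w/\gamma$, and each of the others is a good period of some pool. Hence some pool has
$$|G|\ge\frac1\lambda\Big(\frac{\mathcal R}{\lambda w}-1-\frac{\gamma n}w\Big).$$
This holds trivially when the right side is negative.

For this pool, split $[n]$ into the $N$ periods with a pass and at most $N+1$ other intervals. Apply Lemma 3 with a passing member on the former and with the expert $y_t$ on the latter. By Lemmas 1 and 2,
$$\mathcal R-\mathcal R^+\ge\frac{Nw}2-(2N+1)\frac w8-2\gamma n\ge\frac w8\big(|G|-\lambda K-1\big)-2\gamma n\ge\frac{\mathcal R}{8\lambda^2}-3\gamma n.$$
The last step uses $w\le\lambda Kw\le\gamma n$. ∎

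### A.5 Conclusion of the proof

Assume Lemma 4 holds in every layer. Suppose the first layer with parameter $\gamma$ has input regret at most $96\lambda^2\gamma n$, which is true for $\gamma=1$. Lemma 4 preserves this bound through the $16\lambda^2$ layers with that parameter. Their last output has regret at most
$$(96e^{-2}+24)\lambda^2\gamma n\le96\lambda^2(\gamma/2)n.$$
By induction, the input and output of every layer have regret at most $96\lambda^2\gamma n$. The smallest $\gamma$ satisfies $\gamma n<2\lambda Kw$, so the top output has regret at most $96\lambda^3Kw$.

By Azuma's inequality, w.h.p. the regret of $(A_t)$ exceeds by at most $\sqrt{2n\lambda}$ the probability-weighted average of the regrets of the labels. Here the regret of a label is that of the sequence of actions it prescribes.

The labels mix and $(\ell,r,-)$ have regret at most $96\lambda^2\gamma n$. By Lemma 1, the label $(\ell,r,+)$ adds at most $3\lambda w$ in each of at most $2n/\ell$ periods. One layer thus contributes at most
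$$\frac{520\lambda^3}{\gamma w}\cdot96\lambda^2\gamma n+\sum_{\ell,r}\pi_\ell\,\frac{6\lambda wn}\ell\le\frac{C\lambda^5n}w.$$
The total regret is at most $C\lambda^8n/w+96\lambda^3Kw+\sqrt{2n\lambda}\le C\lambda^6\sqrt{Kn}$. ∎

## B Proof of the upper bound (Theorem 2)

The bounds on memory and time are checked in Appendix F.

### B.1 Concentration within a block

Condition on the history before a block of index $m$. Set $\mu_t\equiv0$ for $t>T$, and draw independent Bernoulli rewards $Y_t(x)$ of mean $\mu_t(x)$ for all grid points.

For the analysis, run the main learner to the end of the block, and run a replay on every window, whether launched or not. Their reward tables are $\mathbf 1\{\sigma_t=\star\}Y_t(\cdot)$ and $\mathbf 1\{\sigma_t=d\}Y_t(\cdot)$ respectively, where "follow" is evaluated at $z_t$. Define $\hat G_J$ and wins from these runs. They agree with the real run on launched windows until the block stops.

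No copy influences its own table, so Proposition 1 applies to each copy conditionally on that table. Moreover, the launch indicators $\xi_J$ are independent of all these runs.

Write $d(J)$ for the depth of $J$, and let $G_J=\sum_{t\in J}(\mu_t(z_t^J)-\mu_t(z_t))$. For a prefix $I$ of the block, set
$$W(I)=\sum_{J\subseteq I\text{ winning}}4^{d(J)},\qquad\hat W(I)=\sum_{J\subseteq I\text{ winning}}\xi_J\,2^{m+d(J)}.$$

**Lemma 5 (Concentration event).** With probability at least $1-\zeta/(2T)$, the following hold for all arms $x$, prefixes $I$ of the block, windows $J$ of depth $d$, and prefixes $J'$ of $J$:

- **(a)** $\sum_{t\in I}(\mu_t(x)-\mu_t(z_t))\le H4^m$;
- **(b)** $\sum_{t\in J}(\mu_t(x)-\mu_t(z_t^J))\le H4^d$ and $\sum_{t\in J'}(\mu_t(z_t)-\mu_t(z_t^J))\le H4^d$;
- **(c)** $|\hat G_J-G_J|\le H4^d$;
- **(d)** $W(I)/2-\lambda4^m\le\hat W(I)\le2W(I)+\lambda4^m$, and $\sum_J\xi_J4^{d(J)}\le3\lambda4^m$.

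*Proof.* By Proposition 1, a copy of length $8^d$ has regret at most $C\lambda^64^d$ on every prefix of its table. Given the past and the current proposals, each entry of the table has expectation $1/M$ times the corresponding mean reward. Azuma's inequality therefore bounds the regret in mean rewards by
$$M\big(C\lambda^64^d+C\sqrt{8^d\lambda}\big).$$
Passing from $\mathcal G_d$ to an arbitrary arm costs at most $8^d2^{-d}=4^d$. Since $M\le\lambda$, this proves (a) and (b) for large $c_1$. Item (c) is also Azuma's inequality.

For (d), condition on all the runs. A sum $X$ of independent $[0,1]$ variables satisfies $\mathbb EX/2-\lambda\le X\le2\mathbb EX+\lambda$ with probability at least $1-2e^{-\lambda}$. Apply this to $\hat W(I)/4^m$, which has mean $W(I)/4^m$. Apply it also to $\sum_J\xi_J4^{d(J)-m}$, which has mean $m+1\le\lambda$.

Since $8^m\le8T$, the total failure probability is at most $(\lambda T)^Ce^{-\lambda}$. This is at most $\zeta/(2T)$ for large $c_0$. ∎

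There are at most $T$ blocks, so we may assume Lemma 5 for all of them. By (b) and (c), a window of depth $d$ satisfies
$$J\text{ wins}\ \Longrightarrow\ \sum_{t\in J}\delta_t(z_t)\ge G_J\ge H4^d,\tag{3}$$
$$J\text{ does not win}\ \Longrightarrow\ \max_x\sum_{t\in J}\big(\mu_t(x)-\mu_t(z_t)\big)\le4H4^d.\tag{4}$$

### B.2 Relating episodes and phases

**Lemma 6.** Each phase meets at most two episodes.

*Proof.* Suppose a prefix $I$ of a block lies inside one phase. Applying (a) to the safe arm gives
$$\sum_{t\in I}\delta_t(z_t)\le(H+\log T)4^m\le2H4^m.$$
Gaps are nonnegative, and windows of one depth are disjoint. So (3) gives $W(I)\le2(m+1)4^m\le2\lambda4^m$, and (d) gives $\hat W(I)\le5\lambda4^m$. Hence there is no restart at the end of $I$.

An episode that ends in a restart is therefore not contained in a phase. A phase meeting three episodes would contain the middle one, which is impossible. ∎

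### B.3 Regret within a block

Let $I$ be the part of the block that is actually played. The counter is at most $5\lambda4^m$ before the last round of $I$, and grows by at most $\lambda4^m$ in one round. By (d), $W(I)\le14\lambda4^m$.

Fix a phase $P$ and partition $I\cap P$ into maximal windows. There are at most 14 of each depth, so their values $4^d$ sum to at most $19|I\cap P|^{2/3}$.

Repeatedly replace any winning window by its eight children. This process ends, because a window of depth 0 has $\hat G_J\le M<2H$ and cannot win. The children of a window of depth $d$ have total value $2\cdot4^d$. Apply (4) with the safe arm to each final window, and sum over phases:
$$\sum_{t\in I}\big(\mu_t(x_t^\sharp)-\mu_t(z_t)\big)\le4H\Big(19\sum_P|I\cap P|^{2/3}+28\lambda4^m\Big).\tag{5}$$

Let $\bar\mu_t$ be the conditional expectation of $\mu_t(x_t)$ just before $\sigma_t$ is drawn. Then
$$\mu_t(z_t)-\bar\mu_t=\frac1M\sum_{J\ni t}\xi_J\big(\mu_t(z_t)-\mu_t(z_t^J)\big).$$
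By (b) and (d),
$$\sum_{t\in I}\big(\mu_t(z_t)-\bar\mu_t\big)\le3H\lambda4^m.\tag{6}$$

### B.4 Conclusion of the proof

Let $\Phi=\sum_P|P|^{2/3}\ge T^{2/3}$. The last block of an episode $E$ has $8^m\le8|E|$, so the blocks of $E$ satisfy $\sum_m4^m\le6|E|^{2/3}$. By subadditivity and Lemma 6,
$$\sum_E|E|^{2/3}\le\sum_{E,P}|E\cap P|^{2/3}\le2\Phi.$$
Each phase meets at most $2\lambda$ blocks, so $\sum_{I,P}|I\cap P|^{2/3}\le2\lambda\Phi$. Summing (5) and (6) over blocks gives
$$\sum_{t=1}^T\big(\mu_t(x_t^\sharp)-\bar\mu_t\big)\le CH\lambda\Phi.$$

By safety, $\sum_t\delta_t(x_t^\sharp)\le\Phi\log T$. By Azuma's inequality, $\sum_t(\bar\mu_t-\mu_t(x_t))\le\sqrt{2T\lambda}$ except with probability $e^{-\lambda}\le\zeta/2$. Adding the three bounds gives $R_T\le C\lambda^8\Phi$. Finally, $\Phi\le\tilde L^{1/3}T^{2/3}$ by concavity. ∎

## C Proof of Corollary 1

We follow the conversion of Nguyen et al. (2025). For $i<\tilde L$, let $V_i$ be the variation on $[\tau_{i-1},\tau_i]$. An arm that is optimal at $\tau_{i-1}$ has gap at most $2V_i$ throughout this interval. It also has significant regret on a subinterval of length at most $2|P_i|$. Hence $|P_i|^{-1/3}\le3V_i$, and Hölder's inequality gives
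$$\sum_{i<\tilde L}|P_i|^{2/3}\le\Big(\sum_{i<\tilde L}|P_i|^{-1/3}\Big)^{1/4}T^{3/4}\le(3V_T)^{1/4}T^{3/4}.$$
The last phase adds at most $T^{2/3}$. ∎

## D Proof of the detection bounds (Theorem 1)

### D.1 Lower bound

**Construction.** Set
$$h=\lceil3\log_2T\rceil,\qquad k=Lh,\qquad n=\lfloor T/k\rfloor,\qquad K=\big\lfloor n^{1/3}/(2\log T)\big\rfloor.$$
If $K<k$, the claimed bound is negative for small $c$. So assume $K\ge k$, which also forces $T\ge1000$.

Cut $[0,1]$ into $K$ equal cells with centres $b_j$. Given $X\in\{0,1\}^{k\times K}$, use the following function during the $i$-th group of $n$ rounds:
$$\mu(x)=\frac12+X_{ij}\Big(\frac1{2K}-|x-b_j|\Big)\qquad\text{for }x\text{ in cell }j.$$
It is $1$-Lipschitz with values in $[0,1]$. Use a constant function in any remaining rounds.

Under $\mathbb P_0$ the entries of $X$ are independent fair bits. Under $\mathbb P_j$, column $j$ is replaced by ones, so that $b_j$ is always optimal.

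**Many shifts under $\mathbb P_0$.** Divide the rows into $L$ consecutive groups of $h$. Except with probability $k2^{-K}+KL2^{-h}\le2/T^2$, every row contains a one and every column contains a zero in every group. On that event, $X_{ij}=0$ gives every arm of cell $j$ regret $n/(2K)\ge n^{2/3}\log T$ during row $i$. No group of rows then fits inside a phase, so there are at least $L$ shifts.

Consequently, for every $j$, the laws of the detector's answer under $\mathbb P_0$ and $\mathbb P_j$ are at total variation distance at least $1/3-2/T^2\ge0.3$.

**Some column is mostly forgotten.** Let $Z_i$ be the detector's $S$-bit state after row $i$, and let
$$\theta_{ij}=\mathbb E_0[2X_{ij}-1\mid Z_0,\dots,Z_i].$$
The entries of row $i$ are independent of each other and of $Z_{<i}$. By Pinsker's inequality and superadditivity of mutual information,
$$\frac12\sum_j\mathbb E_0\theta_{ij}^2\le\sum_j\mathrm I(X_{ij};Z_i\mid Z_{<i})\le \mathrm I(X_{i\cdot};Z_i\mid Z_{<i})\le S.$$
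Fix a column $j$ with $\nu:=\sum_i\mathbb E_0\theta_{ij}^2\le2kS/K$.

By Bayes' rule, the likelihood ratio of $(Z_0,\dots,Z_k)$ under $\mathbb P_j$ and $\mathbb P_0$ is $\Lambda=\prod_i(1+\theta_{ij})$. Under $\mathbb P_0$ the $\theta_{ij}$ are martingale differences in $i$. By the inequalities of Chebyshev and Markov, with probability at least $1-110\nu$,
$$\sum_i\theta_{ij}\ge-0.1\qquad\text{and}\qquad\sum_i\theta_{ij}^2\le0.1.$$
On this event, the bound $\log(1+\theta)\ge\theta-\theta^2$ for $|\theta|\le1/2$ gives $\Lambda\ge e^{-0.2}\ge0.8$. The answer depends on $X$ only through $Z_k$, so
$$0.3\le\mathbb E_0(1-\Lambda)_+\le0.2+110\nu.$$
Hence $S\ge K/(2200k)\ge cT^{1/3}L^{-4/3}\log^{-7/3}T$. ∎

### D.2 Upper bound

Take the midpoints of $K=\lceil(4T/L)^{1/3}\rceil$ equal cells, and split them into at most $\lceil L/4\rceil$ batches of size at most $\lceil4K/L\rceil$. Watch one batch at a time, with one bit per point. Cross out a point when its gap exceeds $1/(2K)$, and move to the next batch when all its points are crossed out. Answer "shift" if and only if every batch is finished. This uses $O(K/L+\log T)$ bits.

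If an arm is always optimal, its nearest midpoint is never crossed out, so the answer is correct.

Suppose there are at least $L$ shifts. The intervals $[\tau_{i-1},\tau_i]$ for $i\le L$ have total length at most $2T$. At least $L/2$ of them have length at most $4T/L$, and taking every other one leaves at least $\lceil L/4\rceil$ disjoint such intervals. In each, every arm has gap at least $(L/4T)^{1/3}\ge1/K$ at some round. By induction, batch $b$ is finished by the end of the $b$-th interval. ∎

## E Extensions

Let $\rho(n)=An^\alpha$ with $A\ge1$ and $\alpha\in[1/2,1)$, and use the threshold $\log(T)\rho(|I|)$ in Definition 1. Suppose that for each $n$ there is an explicit grid of $O(\rho(n)^2/n)$ arms, in which every arm has a representative whose mean is within $\rho(n)/n$ of its own at all rounds. This covers:

- $K$ arms, with $\rho(n)=\sqrt{Kn}$;
- Lipschitz functions on $[0,1]^p$ for fixed $p$, with $\rho(n)=n^{(p+1)/(p+2)}$.

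Use these grids in ABP and replace each $4^d$ by $\lceil\rho(8^d)\rceil$. Launch a replay of depth $d$ with probability $8^{(1-\alpha)(d-m)}$, rounded up to a power of two. A win adds $\lceil\rho(8^d)\rceil$ divided by this probability to the counter.

Appendix B uses only the following facts, which still hold.

1. A copy of length $8^d$ has regret $O(\lambda^7\rho(8^d))$, including noise and discretization.
2. Each increment of the counter is $O(\rho(8^m))$, because $\alpha\ge1/2$.
3. The expected sum of $\rho(8^d)$ over the launched windows of one depth is $O(\rho(8^m))$.
4. The function $\rho$ is subadditive, and $\rho(8^d)$ grows geometrically.

After adjusting the numerical constants, the same proof gives $R_T=O\big(\lambda^8\sum_i\rho(|P_i|)\big)$ with probability at least $1-\zeta$.

## F Computational complexity of ABP

At most $m+2\le\lambda$ base learners run at once. Each has $O(\lambda^3)$ layers, and each layer stores $O(\lambda^2)$ actions, scores, test counters and weights. These are all integers of $O(\lambda)$ bits, where a test stores $\pi_\ell\hat a$. The same is true of the clocks, the statistics $\hat G_J$ and the counter $\hat W$. The total is $O(\lambda^7)$ bits.

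Each round needs a constant number of passes over these integers, including the eviction step. All probabilities and weight updates are ratios of $O(\lambda)$-bit integers, so they are computed exactly. Replays are launched when their windows begin, and no random schedule is stored. Counting the draw of a uniform integer as one operation, a round takes $O(\lambda^6)$ operations. ∎
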